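# Smooth Proximal Distances for Quasimonotone Equilibrium Problems: A Classification by Quadrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine for which proximal distances the inexact proximal point method solves all quasimonotone equilibrium problems in $\mathbb R^n$, $n\ge2$, when no dual (Minty) solution is assumed. We consider smooth nondegenerate distances whose induced distance satisfies the strong three-point inequality, with bounded parameters and summable scaled errors. The cluster points of bounded proximal sequences are always solutions if and only if the induced distance is the Bregman distance of a function whose graph lies on a quadric. For every other distance in this class we construct a $C^\infty$ quasimonotone problem, with a nonempty compact convex solution set, on which the exact iterates and their weighted averages fail to approach that set from an open set of starting points. In particular, the logarithmic-quadratic distance succeeds and the entropic distances fail. Ellipsoids are the only bounded domains on which a smooth nondegenerate Bregman barrier succeeds.

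**Keywords:** Equilibrium problems; quasimonotonicity; proximal distance; quadrics; curves of constant width.

## 1 Introduction

Let $C\subset\mathbb R^n$ be nonempty, open and convex, and let $f:\bar C\times\bar C\to\mathbb R$. The equilibrium problem asks for $x\in\bar C$ with
$$f(x,y)\ge0,\quad\forall y\in\bar C.\tag{1.1}$$
Minimization problems, variational inequalities and Nash games all have this form, see Blum and Oettli [6].

For quasimonotone $f$, the usual convergence proofs need a dual, or Minty, solution: a point $x^*$ with $f(x,x^*)\le0$ for all $x\in C$. In the variational case this hypothesis underlies the projection methods of Ye and He [17] and of Burachik and Díaz Millán [8], and the polynomial-time method of Anagnostides et al. [2]. Interior proximal methods for subclasses of quasimonotone problems were given by Brito et al. [7] and Langenberg [11]. Quasimonotonicity alone, however, does not provide a dual solution, see Konnov [10].

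Mallma Ramirez, Papa Quiroz and Oliveira [13] proposed the iteration
$$g^k+\lambda_k\nabla_1d(x^k,x^{k-1})=e^k,\qquad g^k\in\partial_2f(x^k,x^k),$$
where $d$ is a proximal distance in the sense of Auslender and Teboulle [4]. Their aim was to treat Bregman, $\varphi$-divergence and second order homogeneous distances at once. They assume that some solution $x^*$ satisfies $f(x^*,x)>0$ for all $x\in C$. Such a point is a dual solution and lies on the boundary of $C$. This leaves open whether the method solves quasimonotone problems in general.

Our main contribution, Theorem 6.1, is that the answer depends on the distance and can be given exactly. Let $n\ge2$, let $d$ be regular (Definition 2.1), and let its induced distance $H$ satisfy the strong three-point inequality (Definition 2.2). Then $H$ is the Bregman distance of a kernel $h$, and there are two cases.

* If the graph of $h$ lies on a quadric, every cluster point of a bounded proximal sequence is a solution, provided that $\{\lambda_k\}$ is bounded and $\sum\|e^k\|/\lambda_k<\infty$. The model kernels are $\frac12\|x\|^2$, $\sqrt{1+\|x\|^2}$ and $-\sqrt{1-\|x\|^2}$. They correspond to Euclidean, spherical and hyperbolic geometry.
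* Otherwise there is a $C^\infty$ quasimonotone problem on which the exact method circles the solution set forever, from an open set of starting points. The weighted averages fail too.

So the three families that the existing theory handles by a single argument behave differently once the dual solution is removed.

We use some known ideas from other areas. Quadrics are recognized through the Maschke–Pick–Berwald theorem of affine geometry [16]. The counterexample is built on Euler's curves of constant width, the involutes of a deltoid [14]. Spherical and hyperbolic distances appear as rescaled Bregman distances in Nock et al. [15]. Record times are used in Section 4 as in Karlsson's work on Wolff–Denjoy theorems [9]. Limit cycles for nontransitive preferences that are not followed in the steepest direction were observed in [12]. To our knowledge, the link between quadrics and quasimonotone problems is new.

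Section 2 collects the facts on distances and kernels, and Section 3 states the method. Section 4 proves convergence for quadric kernels. Section 5 constructs the counterexample for the other kernels. Section 6 gives the classification and applies it to the standard distances.

## 2 Preliminaries

Throughout, $n\ge2$ and $C\subset\mathbb R^n$ is nonempty, open and convex. A bifunction $f$ is *quasimonotone* if $f(x,y)>0$ implies $f(y,x)\le0$. A map $F$ is quasimonotone if the bifunction $\langle F(x),y-x\rangle$ is. When $f(x,x)=0$, the *diagonal subdifferential* is
$$\partial_2f(x,x)=\{g\in\mathbb R^n: f(x,y)\ge\langle g,y-x\rangle,\ \forall y\in\bar C\}.$$
We write $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$.

### 2.1 Proximal Distances

We need only part of the axioms of [4, 13].

**Definition 2.1** A *proximal distance* is a function $d:C\times C\to\mathbb R_+$ such that, for each $a\in C$, $d(a,a)=0$ and $d(\cdot,a)$ is convex and $C^1$. It is *regular* if it is $C^2$ near the diagonal and the matrix $G(a)=\nabla_1^2d(a,a)$ is positive definite and of class $C^2$ in $a$. A *kernel* of a regular $d$ is a function $h\in C^4(C)$ with $\nabla^2h=G$.

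A kernel, if it exists, is unique up to an affine function.

**Definition 2.2** A function $H:\bar C\times C\to\mathbb R_+$ is an *induced distance* of $d$, with constant $\gamma\ge0$, if $H(a,a)=0$ and
$$\langle c-b,\nabla_1d(b,a)\rangle\le H(c,a)-H(c,b)-\gamma H(b,a),\quad\forall a,b\in C,\ c\in\bar C.\tag{2.2}$$
For $\gamma>0$ we call (2.2) the *strong three-point inequality*.

The case $\gamma=0$ is used in [13]; for the strong form see [3, 5]. A Bregman distance whose kernel is continuous on $\bar C$ induces itself with $\gamma=1$.

The next lemma rests on the integrability argument of Alvarez et al. [1].

**Lemma 2.1** *Let $d$ be regular with induced distance $H$. Then $d$ has a kernel $h$, and $H=D_h$ on $C\times C$. Moreover, $h$ is bounded on each segment $(c,a_0]$ with $c\in\bar C$ and $a_0\in C$.*

**Proof.** Applying (2.2) twice gives
$$\langle c-b,\nabla_1d(b,a)\rangle\le H(c,a)-H(c,b)\le-\langle c-a,\nabla_1d(a,b)\rangle .$$
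Since $\nabla_1d$ vanishes on the diagonal, both bounds equal $\langle c-a,G(a)(b-a)\rangle+o(\|b-a\|)$ as $b\to a$. Hence $\nabla_2H(c,a)=G(a)(a-c)$.

Subtracting this identity for two values of $c$ shows that each column of $G$ is a gradient. As $G$ is symmetric and $C$ is convex, $G=\nabla^2h$ for some $h$. Integration gives
$$H(c,a)=\kappa(c)-h(a)-\langle\nabla h(a),c-a\rangle$$
for a constant $\kappa(c)$, which equals $h(c)$ when $c\in C$.

For $a=c+s(a_0-c)$ with $0<s\le1$, the inequality $H\ge0$ and the monotonicity of $\nabla h$ give $h(a)\le\kappa(c)+s\langle\nabla h(a_0),a_0-c\rangle$. Convexity gives a lower bound. ■

### 2.2 Quadric Kernels

**Definition 2.3** A kernel $h$ is *quadric* if some nonzero polynomial $Q(x,s)$ of degree at most two on $\mathbb R^{n+1}$ satisfies $Q(x,h(x))=0$ for all $x\in C$.

The following is a form of the Maschke–Pick–Berwald theorem [16]. We include a proof at our level of smoothness.

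**Lemma 2.2** *If $h$ is not quadric, there are $\bar x\in C$, a $G(\bar x)$-orthonormal pair $e_1,e_2$, and numbers $\alpha>0$, $\alpha_1,\alpha_2$ such that, for $u=\cos t\,e_1+\sin t\,e_2$,*
$$\nabla^3h(\bar x)[u,u,u]=\alpha\sin3t+\alpha_1\cos t+\alpha_2\sin t.\tag{2.3}$$

**Proof.** The left side always consists of a first and a third harmonic. A rotation of the pair puts a nonzero third harmonic in the stated form. So we suppose that the third harmonic always vanishes, and show that $h$ is quadric.

The map $v\mapsto\nabla^3h(x)[v,v,v]/\langle G(x)v,v\rangle$ is then linear on each plane through the origin, hence linear. With subscripts on $h$ denoting derivatives, this means $h_{ijk}=a_ih_{jk}+a_jh_{ik}+a_kh_{ij}$ for some vector $a(x)$. Contraction with $G^{-1}$ gives $(n+2)a=\nabla\log\det G$. Thus the $C^2$ function $w=(\det G)^{-1/(n+2)}$ satisfies
$$wh_{ijk}+w_ih_{jk}+w_jh_{ik}+w_kh_{ij}=0.\tag{2.4}$$
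Differentiating in $x_l$ and antisymmetrizing in $k,l$, we get
$$w_{il}h_{jk}+w_{jl}h_{ik}=w_{ik}h_{jl}+w_{jk}h_{il}.$$
Contraction in $j,k$ yields $\nabla^2w=\mu G$ for a scalar function $\mu$.

In the coordinates $y=\nabla h(x)$, the map $\nabla w$ has Jacobian $\mu I$. Locally its $i$-th component therefore depends only on $y_i$. So $\mu$ depends only on $y_1$ and also only on $y_2$, and is constant. Hence $w=\mu h+\ell$ with $\ell$ affine. Now (2.4) says that $\frac\mu2h^2+\ell h$ has zero third derivatives, so it is a polynomial $P$ of degree at most two. The polynomial $Q=\frac\mu2s^2+\ell s-P$ vanishes on the graph, and it is nonzero because $w>0$. ■

For $x,y\in C$ we write $X=(x,h(x))$ and $Y=(y,h(y))$.

**Lemma 2.3** *Let $h$ be a quadric kernel of $d$.*

**a.** *There are a quadratic form $q$ on $\mathbb R^{n+1}$ and a function $w>0$ on $C$, affine as a function of $X$, such that*
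$$w(y)D_h(x,y)=q(X-Y)=w(x)D_h(y,x).\tag{2.5}$$

**b.** *If $d$ has an induced distance and $A\subset C$ is bounded, then $h$ is bounded on $A$, and for some $m>0$*
$$q(X-Y)\ge m\|X-Y\|^2,\quad\forall x,y\in A.\tag{2.6}$$

**Proof.** **a.** Let $-q$ be the quadratic part of $Q$, and let $w(x)=\partial_sQ(X)$. Differentiating $Q(Y)=0$ gives $\nabla Q(Y)=w(y)(-\nabla h(y),1)$. Taylor's formula for $Q$ at $Y$ then gives (2.5).

Since $D_h>0$ off the diagonal, either $w$ has a constant strict sign or $w\equiv0$. In the second case the affine map $\nabla Q$ vanishes on the graph. The graph lies in no hyperplane, so $Q=0$, which is excluded. Changing the sign of $Q$ if necessary, we have $w>0$.

**b.** Put $\hat Z=(Z,1)$, and let $B$ be the symmetric bilinear form on $\mathbb R^{n+2}$ with $B(\hat Z,\hat Z)=Q(Z)$. Let $e=(0,1,0)\in\mathbb R^n\times\mathbb R\times\mathbb R$, so that $2B(\hat Z,e)=\partial_sQ(Z)$.

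Fix $y\in C$. Expanding (2.5) to second order shows that $B$ is negative definite on the $n$-dimensional space $\{(v,\langle\nabla h(y),v\rangle,0)\}$. The vector $\hat Y$ is isotropic and orthogonal to this space, and $B(\hat Y,e)\ne0$. Hence $B$ has signature $(1,n+1)$.

By convexity $h$ is bounded below on $A$. Suppose that $x_j\to c$ and $h(x_j)\to+\infty$. Then $\hat X_j/h(x_j)\to e$, so $e$ is isotropic. Thus $Q=\ell(x)s-P(x)$, and $\ell(c)=\lim P(x_j)/h(x_j)=0$. By Lemma 2.1 the closure of the graph contains a point $Z=(c,s)$. The vectors $\hat Z$ and $e$ are independent, isotropic and orthogonal. This is impossible in signature $(1,n+1)$, so $h$ is bounded on $A$.

Choose linear coordinates in which $B(\xi,\xi)=\xi_0^2-\|\xi'\|^2$. As $C$ is connected, we may assume that $\hat X=\nu(x)(1,\theta(x))$ with $\nu>0$ and $\|\theta\|=1$. Then
$$q(X-Y)=2B(\hat X,\hat Y)=\nu(x)\nu(y)\|\theta(x)-\theta(y)\|^2.$$
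On $A$ the function $\nu$ is bounded above and away from zero. Also, $1/\nu$ is an affine function of $\theta$, because it is the last original coordinate of $(1,\theta)$. So $X$ is a Lipschitz function of $\theta(x)$ for $x\in A$, and (2.6) follows. ■

**Remark 2.1** For the three model kernels we may take $w=1$, $\sqrt{1+\|x\|^2}$ and $\sqrt{1-\|x\|^2}$. The symmetric function $D_h(x,y)/w(x)$ then equals $\frac12\rho^2$, $1-\cos\rho$ and $\cosh\rho-1$, respectively. Here $\rho$ is the Euclidean distance, the spherical distance in the gnomonic chart, and the hyperbolic distance in the Klein model.

## 3 Inexact Proximal Method

Let $S(f,\bar C)$ be the solution set of (1.1). We make the following assumptions on $f$.

**Assumption H1.** $f(\cdot,y)$ is upper semicontinuous on $\bar C$ for each $y\in\bar C$.

**Assumption H2.** $f(x,x)=0$ and $f(x,\cdot)$ is convex for each $x\in\bar C$.

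**Assumption H3.** $f$ is quasimonotone.

**Inexact Algorithm** [13].

**Initialization:** Choose $x^0\in C$ and parameters $\lambda_k>0$.

**Main Steps:** For $k=1,2,\dots$, find $x^k\in C$ and $g^k\in\partial_2f(x^k,x^k)$ with
$$g^k+\lambda_k\nabla_1d(x^k,x^{k-1})=e^k.\tag{3.7}$$

An infinite sequence satisfying (3.7) is a *proximal sequence*. It is *exact* if $e^k=0$ for all $k$.

**Remark 3.1** Exact steps exist under H1 and H2 if $C$ is bounded and $d$ satisfies the remaining axioms of [4]: $d(\cdot,a)$ extends to a lower semicontinuous convex function whose subdifferential has domain $C$. Indeed, by the Knaster–Kuratowski–Mazurkiewicz lemma the compact sets
$$\{x\in\bar C:\lambda d(x,a)\le f(x,y)+\lambda d(y,a)\},\qquad y\in C,$$
have a common point $x$. By convexity, $x$ minimizes $f(x,\cdot)+\lambda d(\cdot,a)$ on $\bar C$. The subdifferential sum rule then gives $x\in C$ and (3.7).

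From now on, put $\delta_k=\|e^k\|/\lambda_k$ and $a_k=\gamma H(x^k,x^{k-1})$.

**Proposition 3.1** *Under H2 and (2.2), for all $c\in\bar C$ and $k\ge1$,*
$$H(c,x^k)-H(c,x^{k-1})+a_k-\delta_k\|c-x^k\|\le\frac{\langle g^k,c-x^k\rangle}{\lambda_k}\le\frac{f(x^k,c)}{\lambda_k}.\tag{3.8}$$

**Proof.** Take the inner product of (3.7) with $c-x^k$. Then use (2.2) and the definition of $\partial_2f$. ■

## 4 Convergence Results

In this section $d$ is regular, it has an induced distance with $\gamma>0$, and its kernel is quadric. We consider a bounded proximal sequence with
$$\sup_k\lambda_k<+\infty,\qquad\sum_{k=1}^\infty\frac{\|e^k\|}{\lambda_k}<+\infty.\tag{4.9}$$
Write $w_k=w(x^k)$. By Lemma 2.3, $\{X^k\}$ is bounded, so $\bar w=\sup_kw_k$ and $\bar q=\sup_{i,j}q(X^i-X^j)$ are finite. Let $L>0$ be a Lipschitz constant of $w$ as a function of $X$.

Without a dual solution we have no fixed point of comparison, so we compare the iterates with one another. Of any two iterates, at least one has just moved towards the other, up to the error. The symmetry (2.5) allows us to chain these moves.

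**Proposition 4.1** *Assume H2 and H3. After deleting finitely many initial terms, we have for $0\le i\le N$*
$$\frac{q(X^i-X^N)}{w_iw_N}+\frac1{\bar w}\sum_{k=1}^ia_k\le4+\frac{4\bar q}{w_0\min_{j\le N}w_j}.\tag{4.10}$$

**Proof.** Let $x,y$ be two iterates and let $\Delta=\|X-Y\|$. If $\Delta>w(x)$, then $w(y)\le(1+L)\Delta$, so (2.5) and (2.6) give $H(x,y)\ge m\Delta/(1+L)$. Thus in all cases
$$\|x-y\|\le M\,\big(w(x)+H(x,y)\big),\qquad M=\max\{1,(1+L)/m\}.\tag{4.11}$$

Delete initial terms so that $M\sum_k\delta_k\le\frac12$. Then $\pi_i=\prod_{k=1}^i(1-M\delta_k)$ lies in $[\frac12,1]$. Define the symmetric arrays
$$u_{ij}=1+\frac{q(X^i-X^j)}{w_iw_j}=1+\frac{H(x^j,x^i)}{w_j},\qquad v_{ij}=\pi_i\pi_ju_{ij}.$$

Let $i,j\ge1$ and suppose that $f(x^i,x^j)\le0$. Apply (3.8) with $k=i$ and $c=x^j$, divide by $w_j$, and use (4.11). This gives $(1-M\delta_i)u_{ij}+a_i/\bar w\le u_{i-1,j}$. Multiplying by $\pi_{i-1}\pi_j$, we obtain the first of the inequalities
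$$v_{ij}+\frac{a_i}{4\bar w}\le v_{i-1,j},\qquad v_{ij}+\frac{a_j}{4\bar w}\le v_{i,j-1}.$$
If instead $f(x^i,x^j)>0$, then $f(x^j,x^i)\le0$ by H3, and the second inequality holds by symmetry.

Start at $(i,N)$ and lower one index at a time, always by a valid inequality, until one index is zero. That index has passed through $i,i-1,\dots,1$. Hence
$$v_{iN}+\frac1{4\bar w}\sum_{k=1}^ia_k\le\max_{j\le N}v_{0j}.$$
Since $\frac14u_{ij}\le v_{ij}\le u_{ij}$, we obtain (4.10). ■

The weights $w_k$ can approach zero, for instance at the boundary of the ball for the hyperbolic kernel. The next result treats this case.

**Proposition 4.2** *Assume H1–H3 and $\inf_kw_k=0$. Then $\sum_ka_k<\infty$. Moreover, there is $\xi\in\bar C$ such that $f(\xi,c)\ge0$ for all $c\in C$, and $x^k\to\xi$ along every subsequence on which $w_k\to0$.*

**Proof.** Infinitely many $N$ satisfy $w_N=\min_{j\le N}w_j$, and $w_N\to0$ along them. Pass to a subsequence of these with $x^N\to\xi$. By (4.10) and (2.6),
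$$m\|x^i-x^N\|^2\le4w_i(w_N+\bar q/w_0).$$
In the limit, $m\|x^i-\xi\|^2\le4\bar qw_i/w_0$ for every $i$. This proves the assertion on subsequences.

Fix $c\in C$. Lemma 2.3, applied to the iterates together with $c$, gives $m',M'>0$ with
$$m'\frac{(w(c)-w_k)^2}{w_k}\le H(c,x^k)\le\frac{M'}{w_k}.$$
So along any subsequence, $H(c,x^k)\to\infty$ if and only if $w_k\to0$. In particular,
$$b_k=H(c,x^k)-\sum_{l=1}^k\delta_l\|c-x^l\|$$
is unbounded above. Consider the indices at which $b_k$ exceeds all its previous values. Along them $b_k\to\infty$, so $x^k\to\xi$. At these indices $b_k>b_{k-1}$, so $f(x^k,c)>0$ by (3.8). Now H1 gives $f(\xi,c)\ge0$.

Take $c=x^i$ with $i\ge1$. Along the corresponding indices, H3 gives $\langle g^i,x^k-x^i\rangle\le f(x^i,x^k)\le0$. Therefore $\langle g^i,\xi-x^i\rangle\le0$ for every $i\ge1$. Summing the first inequality of (3.8) with $c=\xi$, we get
$$\sum_ka_k\le H(\xi,x^0)+\sum_k\delta_k\|\xi-x^k\|<\infty.\qquad■$$

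**Theorem 4.1** *Let $d$ be regular, with a quadric kernel and an induced distance with $\gamma>0$. Assume H1–H3 and (4.9). Then every bounded proximal sequence satisfies $\sum_k\|x^k-x^{k-1}\|^2<\infty$, and all its cluster points belong to $S(f,\bar C)$.*

**Proof.** We have $\sum a_k<\infty$: by (4.10) if $\inf w_k>0$, and by Proposition 4.2 otherwise. By (2.5) and (2.6),
$$m\|X^k-X^{k-1}\|^2\le\bar wa_k/\gamma,$$
which gives the first assertion.

Let $x^k\to x^*$ along a subsequence on which $w_k$ also converges, and fix $c\in C$. If $w_k\to0$, then $f(x^*,c)\ge0$ by Proposition 4.2.

Otherwise $w_k$ and $w_{k-1}$ stay away from zero along the subsequence. By (2.5), $H(c,x)$ is a uniformly continuous function of $X$ where $X$ is bounded and $w$ is bounded away from zero. Hence $H(c,x^k)-H(c,x^{k-1})\to0$ along the subsequence. Now (3.8), (4.9) and H1 give $f(x^*,c)\ge0$.

Finally, for $y\in\bar C$ and $0<t\le1$,
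$$0\le f(x^*,(1-t)y+tc)\le(1-t)f(x^*,y)+tf(x^*,c).$$
Letting $t\to0$ gives $f(x^*,y)\ge0$. ■

**Remark 4.1** The whole sequence need not converge. In the plane take $d=\frac12\|x-y\|^2$, $\lambda_k=1$, $e^k=0$ and the quasimonotone map $F(x)=(\|x\|-1)_+Jx$, where $J$ is the rotation by $\pi/2$. If $\|x^0\|>1$, the numbers $s_k=\|x^k\|-1>0$ satisfy $1+s_{k-1}=(1+s_k)\sqrt{1+s_k^2}$. So $s_k\to0$ and $1/s_k-1/s_{k-1}$ is bounded, whence $\sum s_k=\infty$. Step $k$ turns by the angle $\arctan s_k$, so the cluster set is the unit circle.

## 5 Nonquadric Case

We construct a quasimonotone field tangent to a family of closed curves of constant width. Its Euclidean flow follows these curves. The third harmonic in (2.3) makes the flow in the metric $G$ drift outward across them. This drift keeps the iterates from reaching the solutions, which lie inside.

### 5.1 A Quasimonotone Field

Let $u(t)=(\cos t,\sin t)$, so that $u'=Ju$. For small $\eta>0$ put
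$$m(t)=\eta(\cos3t\;u-3\sin3t\;u'),\qquad p(r,t)=ru(t)+m(t).$$
The function $m$ is $\pi$-periodic and $m'=-8\eta\cos3t\;u'$. Hence
$$\partial_rp=u,\qquad\partial_tp=\varrho u',\qquad\varrho:=r-8\eta\cos3t.$$

If we cut off $m$ smoothly in $r<\frac14$, the map $ru(t)\mapsto p(r,t)$ is the identity plus a map with Lipschitz constant $O(\eta)$. It is therefore a diffeomorphism of the plane. So $r$ and $t\bmod 2\pi$ are smooth coordinates on $\|p\|>\frac12$, with
$$r=\|p\|+O(\eta),\qquad\nabla r=u,\qquad\nabla t=u'/\varrho.$$

The centre of curvature $s(t)=p-\varrho u=m+8\eta\cos3t\;u$ is $\pi$-periodic, and $s'=-24\eta\sin3t\;u$. Define
$$V(p)=\partial_tp=\varrho u'=J(p-s(t)).$$
Fix $R\ge2$ and $\Lambda\ge1$. In this subsection the constants in $O(\cdot)$ may depend on $R$ and $\Lambda$, but not on $\eta$.

**Lemma 5.1** *For small $\eta$ and $1\le\|p_1\|,\|p_2\|\le2R$,*
$$|\langle V(p_2)-V(p_1),p_2-p_1\rangle|\le O(\eta)\,\langle V(p_1),p_2-p_1\rangle^2.$$

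**Proof.** Let $\Delta=\operatorname{dist}(t_2-t_1,\pi\mathbb Z)$. By periodicity, $s_2-s_1$ is the integral of $s'$ over an interval of length $\Delta$ whose ends are congruent to $t_1,t_2$ modulo $\pi$. Since $|\langle u'(t_i),u(t)\rangle|=|\sin(t-t_i)|$, we get $|\langle u_i',s_2-s_1\rangle|\le12\eta\Delta^2$ for $i=1,2$. From $p_i=s_i+\varrho_iu_i$ it follows that
$$\langle V(p_i),p_2-p_1\rangle=\varrho_1\varrho_2\sin(t_2-t_1)+O(\eta\Delta^2),\qquad i=1,2.$$
As $\varrho_i\ge\frac12$ and $|\sin(t_2-t_1)|\ge2\Delta/\pi$, the claim follows. ■

Write $y=(p,z)\in\mathbb R^2\times\mathbb R^{n-2}$; the block $z$ is absent if $n=2$. Fix two smooth functions with values in $[0,1]$:

* $\beta(y)$ is a nondecreasing function of $\|y\|$, equal to $0$ for $\|y\|\le R$ and to $1$ for $\|y\|\ge2R$;
* $\zeta(y)$ has compact support in $\{\|p\|>\frac12\}$ and equals $1$ on $\{\|p\|\ge1,\ \|y\|\le2R\}$.

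Put $E(y)=\zeta(y)Js(t(p))$, so that $E$ and its derivative are $O(\eta)$. Define
$$F_0(y)=(-Jp+E(y),\ \Lambda z)+\beta(y)y,\qquad Z=\{\|p\|\le1,\ \|y\|\le2R\}.$$
For small $\eta$ we have
$$\|F_0(y)-(0,\Lambda z)\|\le3\|y\|\ \text{ for all }y,\qquad\langle F_0(y),y\rangle\ge\tfrac12\|y\|^2\ \text{ if }\|y\|\ge2R.\tag{5.12}$$

**Proposition 5.1** *For small $\eta$, the field $F_0$ is quasimonotone and has no zero on $\mathbb R^n\setminus Z$.*

**Proof.** Outside $Z$ we have $\|y\|>1$, so $\|F_0(y)\|\ge\|y\|-\|E(y)\|>0$.

Suppose that $y_1,y_2\notin Z$ and that $\langle F_0(y_1),y_2-y_1\rangle$ and $\langle F_0(y_2),y_1-y_2\rangle$ are both positive. Put
$$A=\Lambda\|z_2-z_1\|^2+\tfrac12(\beta_1+\beta_2)\|y_2-y_1\|^2,\qquad B=-\langle E(y_2)-E(y_1),p_2-p_1\rangle.$$
In the identity
$$\langle\beta_2y_2-\beta_1y_1,y_2-y_1\rangle=\tfrac12(\beta_1+\beta_2)\|y_2-y_1\|^2+\tfrac12(\beta_2-\beta_1)(\|y_2\|^2-\|y_1\|^2),$$
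the last term is nonnegative. So the sum of the two positive numbers is at most $B-A$, and
$$0<\langle F_0(y_1),y_2-y_1\rangle<B-A.\tag{5.13}$$

If one of the points has norm at least $2R$, then $A\ge\frac12\|y_2-y_1\|^2\ge B$, contradicting (5.13).

Otherwise $-Jp+E=-V(p)$ at both points, and $B=\langle V(p_2)-V(p_1),p_2-p_1\rangle$. With $a=\langle V(p_1),p_2-p_1\rangle$,
$$\langle F_0(y_1),y_2-y_1\rangle=-a+\Lambda\langle z_1,z_2-z_1\rangle+\beta_1\langle y_1,y_2-y_1\rangle=-a+O(\sqrt A).$$
By (5.13), $0\le A<B=O(1)$ and $|a|\le B+O(\sqrt A)=O(\sqrt B)$. Lemma 5.1 now gives $0<B\le O(\eta)B$, which is false for small $\eta$. ■

### 5.2 Failure of the Method

The next theorem needs a kernel but no induced distance.

**Theorem 5.1** *Let $d$ be regular, with a kernel $h$ that is not quadric. There are $\bar x\in C$ and a relatively closed submanifold $\mathcal N\subset C$ of codimension two with the following property.*

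*Let $\rho>0$ be such that $U=\{x\in C:D_h(\bar x,x)\le\rho\}$ is compact; all small $\rho$ qualify. Let $K\subset U\setminus\mathcal N$ be compact, let $0<\underline\lambda\le\bar\lambda$, and let $\delta>0$. Then there is a bounded $C^\infty$ quasimonotone map $F:\mathbb R^n\to\mathbb R^n$ such that, for $f(x,x')=\langle F(x),x'-x\rangle$:*

**a.** *$S=S(f,\bar C)$ is a nonempty compact convex subset of $C$ of diameter less than $\delta$.*

**b.** *For every $x^0\in K$ and all $\lambda_k\in[\underline\lambda,\bar\lambda]$, exact proximal sequences exist. Each of them stays in $U$ and satisfies $\inf_k\operatorname{dist}(x^k,S)>0$.*

**c.** *Their averages $\hat x^k=\sum_{l=1}^k\lambda_l^{-1}x^l\big/\sum_{l=1}^k\lambda_l^{-1}$ satisfy $\liminf_k\operatorname{dist}(\hat x^k,S)>0$.*

**Proof.** Take $\bar x,e_1,e_2$ from Lemma 2.2. The exact method is invariant under affine changes of variables. So we may assume that $\bar x=0$, $G(0)=I$, and $e_1,e_2$ are the first coordinate vectors. We also normalize $h(0)=0$ and $\nabla h(0)=0$.

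Denote the two blocks of a vector $x$ by $x_p$ and $x_z$, and put
$$T=\nabla^3h(0),\qquad D(x)=D_h(0,x),\qquad P(x)=(\nabla h(x))_p,\qquad\mathcal N=\{P=0\}.$$
The map $P$ has rank two, and $0\in\mathcal N$. Since $\nabla D(x)=G(x)x$, the function $D$ increases along rays from $0$. Hence $U$ is star-shaped, and it is compact for small $\rho$.

Choose $\kappa\ge1$ such that
$$\Theta(x):=\|x_z\|^2-\kappa^2\|P(x)\|^2\le0\quad\text{on }K,$$
and let $R=4(\kappa+1)$. We then choose, in this order, $\Lambda$ large and $\eta,\varepsilon,\sigma$ small.

We write $x=\varepsilon y$ with $y=(p,z)$. We take $\varepsilon$ so small that the ball $\|y\|\le4R$ lies in $\{D<\rho\}$, misses $K$, and has diameter less than $\delta$ in the original variables. A dot denotes differentiation along the vector field
$$v(x)=-\varepsilon\,G(x)^{-1}F_0(x/\varepsilon).$$

*Step 1: two outer barriers.* By (5.12),
$$\dot D\le-\tfrac12\|x\|^2\quad\text{if }\|y\|\ge2R.\tag{5.14}$$

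In this step the positive constants $c_i$ depend only on $h$ and $U$. On $U$ we have $\langle\nabla h(x),x\rangle\ge c_1\|x\|^2$ and $\|\nabla h(x)\|\le c_2\|x\|$. Splitting the inner product into blocks gives $\|x\|\le c_3(\|P(x)\|+\|x_z\|)$. So $\|x\|\le2c_3\|x_z\|$ where $\Theta=0$.

By (5.12), $\|\dot P\|\le3\|x\|$ and $\|v+\Lambda G^{-1}(0,x_z)\|\le c_4\|x\|$. Hence
$$\dot\Theta\le-c_5\Lambda\|x_z\|^2+c_6\kappa^2\|x\|^2.$$
We fix $\Lambda$, independently of $\eta$ and $\varepsilon$, so that
$$\dot\Theta<0\quad\text{on }\{x\in U:\Theta(x)=0,\ x\ne0\}.\tag{5.15}$$

*Step 2: the inner barrier.* For $\|y\|\le3R$,
$$\dot y=-F_0(y)+\varepsilon T(y,F_0(y),\cdot)+O(\varepsilon^2).\tag{5.16}$$
If $\|y\|\le R$ and $\|p\|\ge1$, then $-F_0=(V,-\Lambda z)$. Put $\omega(r,t)=-T(p,\partial_tp,u)$, where planar vectors are regarded as vectors of $\mathbb R^n$. On this region,
$$\dot r=\varepsilon\omega+O(\varepsilon\|z\|+\varepsilon^2),\qquad\dot t=1+O(\varepsilon),\qquad\dot z=-\Lambda z+O(\varepsilon).$$

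Let brackets denote the mean over $t\in[0,2\pi]$ at fixed $r$. Integration by parts gives $[\omega]=\frac12[T(p,p,u')]$. Expand $p=ru+m$. The term $T(u,u,u')$ is a derivative, and $T(m,m,u')$ changes sign under $t\mapsto t+\pi$, so both have mean zero. Integrating by parts again and using (2.3),
$$[\omega]=r[T(m,u,u')]=-\frac r2[T(m',u,u)]=\frac{4\eta r}3\Big[\cos3t\;\frac d{dt}T(u,u,u)\Big]=2\alpha\eta r.$$

Therefore $\phi(r,t)=\int_0^t(2\alpha\eta r-\omega(r,t'))\,dt'$ is $2\pi$-periodic in $t$. Define
$$\Phi(y)=r+\varepsilon\phi(r,t)-\frac{\|z\|^2}{36R^2}.$$
For small $\varepsilon$ we obtain, on $\{\|y\|\le R,\ \|p\|\ge1\}$,
$$\dot\Phi=2\alpha\eta r\varepsilon+\frac{\Lambda\|z\|^2}{18R^2}+O(\varepsilon\|z\|+\varepsilon^2)\ge2\alpha\eta r\varepsilon-O(\varepsilon^2)>0.\tag{5.17}$$
Moreover, $P(\varepsilon y)=\varepsilon p+O(\varepsilon^2)$. So for small $\eta,\varepsilon$ and $\|y\|\le3R$,
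$$\big|\Phi(y)-\|p\|\big|\le\tfrac12\ \text{ if }\|p\|\ge1,\qquad\|z\|\le\kappa(\|p\|+\tfrac12)\ \text{ if }\Theta(x)\le0.\tag{5.18}$$

*Step 3: the problem.* Put $\Omega=\{\|y\|\le3R,\ \|p\|\ge\frac52\}$ and $\ell(y)=\langle y,e_1\rangle$. Choose a smooth $\chi:\mathbb R^n\to[0,1]$ that vanishes exactly on $Z$ and makes $\chi F_0$ bounded. For part **c** we also require, on $\Omega$,
$$\chi=1\ \text{ where }\ell\le2,\qquad\chi=\chi_0:=\frac1{156(3R+2)}\ \text{ where }\ell\ge\tfrac94.$$
Define
$$F(x)=\sigma\varepsilon\,\chi(x/\varepsilon)F_0(x/\varepsilon).$$
By Proposition 5.1, $F$ is quasimonotone on $\mathbb R^n$ and its zero set is $\varepsilon Z$.

No other $x\in\bar C$ is a solution. Indeed, if $\|y\|\ge2R$, then $f(x,0)<0$ by (5.12). Otherwise $x$ is an interior point with $F(x)\ne0$. So $S=\varepsilon Z$, which proves **a**.

*Step 4: the iterates follow $v$.* On $C$ we have $\partial_2f(x,x)=\{F(x)\}$. Choose $r_0,c_0>0$ such that, for $a\in U$ and $\|b-a\|\le r_0$, the pair $(b,a)$ lies in the region where $d$ is $C^2$ and $\nabla_1^2d(b,a)\succeq c_0I$. Convexity along rays gives
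$$\|\nabla_1d(b,a)\|\ge c_0\min\{\|b-a\|,r_0\},\quad\forall a\in U,\ b\in C.$$
Since $\sup\|F\|=O(\sigma)$, every exact step from $a=x^{k-1}\in U$ has length $O(\sigma)$.

On the ball $\|b-a\|\le r_0$ the step equation reads
$$b=a-\lambda_k^{-1}\bar G(b,a)^{-1}F(b),\qquad\bar G(b,a)=\int_0^1\nabla^2_1d(a+\theta(b-a),a)\,d\theta.$$
For small $\sigma$ it has a solution, by Brouwer's theorem. Put $\tau_k=\sigma\chi(y^k)/\lambda_k\le\sigma/\underline\lambda$. Every solution satisfies $x^k-x^{k-1}=\tau_k(v(x^{k-1})+o(1))$, uniformly as $\sigma\to0$. Thus, for a fixed $C^1$ function $\Psi$,
$$\Psi(x^k)-\Psi(x^{k-1})=\tau_k\big(\dot\Psi(x^{k-1})+o(1)\big),\tag{5.19}$$
uniformly for $x^{k-1}\in U$ in a compact subset of the domain of $\Psi$.

Let $U'=\{x\in U:\|y\|\ge2\}$. From (5.19) we get the following rule.

**(R)** *If $\Psi\in C^1(C)$ and $\dot\Psi<0$ on $U'\cap\{\Psi=0\}$, then for small $\sigma$ a step from $U'\cap\{\Psi\le0\}$ ends in $\{\Psi\le0\}$.*

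Indeed, by compactness $\dot\Psi\le-\theta$ on $U'\cap\{|\Psi|\le\theta\}$ for some $\theta>0$, and there (5.19) applies. Where $\Psi<-\theta$, the step is too short to change the sign.

*Step 5: a trapping set.* Let $\mathcal T$ be the set of $x\in U$ such that $\Theta(x)\le0$ and
$$\|y\|\le3R\ \Longrightarrow\ \|p\|\ge2\ \text{ and }\ \Phi(y)\ge3.\tag{5.20}$$
Then $K\subset\mathcal T\subset U'$. By (5.18), a point of $\mathcal T$ with $\|y\|\le3R$ has $y\in\Omega$. Hence $\operatorname{dist}(\mathcal T,S)\ge\varepsilon$.

Let $x^{k-1}\in\mathcal T$. By (5.14) and (5.15), rule (R) applies to $D-\rho$ and to $\Theta$. So $x^k\in U$ and $\Theta(x^k)\le0$.

Suppose that $y^k$ violates (5.20). Then (5.18) gives $\|p^k\|<\frac72$ and $\|z^k\|\le4\kappa$, so $\|y^k\|<R-\frac12$. For small $\sigma$ we have $\|y^k-y^{k-1}\|\le\frac12$. Hence $\|y^{k-1}\|\le R$, and therefore $\Phi(y^{k-1})\ge3$ and $\|p^{k-1}\|\ge\frac52$. It follows that $\|p^k\|\ge2$, and (5.17) and (5.19) give $\Phi(y^k)\ge3$. This is a contradiction. So $x^k\in\mathcal T$, and **b** follows by induction.

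*Step 6: the averages.* On $\mathcal T$ the function $\chi(x/\varepsilon)$ is bounded away from zero, so $\inf_k\tau_k>0$. By (5.14) and (5.19), $D$ drops by a fixed amount at each step that starts in $\|y\|\ge2R$. So some iterate has $\|y^k\|<2R$.

Recall that $D$ increases along rays and that $D(\varepsilon y)=\frac12\varepsilon^2\|y\|^2+O(\varepsilon^3)$ for $\|y\|\le3R$. For small $\varepsilon$, the function $\Psi=D-3R^2\varepsilon^2$ is therefore negative for $\|y\|\le2R$ and positive for $\|y\|\ge3R$. Rule (R) applies to it, so $y^k\in\Omega$ for all large $k$.

By (5.16), the polar angle $\vartheta$ of $p$ satisfies $\dot\vartheta=1+O(\eta)+O(\varepsilon)$ on $\Omega$. By (5.19), its lifted values eventually satisfy
$$\tfrac12\tau_k\le\vartheta_k-\vartheta_{k-1}\le2\tau_k.$$
Group the indices into turns $I_j=\{k:-\pi\le\vartheta_k-2\pi j<\pi\}$. For small $\sigma$ and large $j$, the $\tau_k$ in a turn sum to at most $13$. Those with $|\vartheta_k-2\pi j|\le\frac25$ sum to at least $\frac13$, and for these indices $\ell(y^k)\ge\frac52\cos\frac25>\frac94$.

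Consider the terms
$$\sigma\lambda_k^{-1}(\ell(y^k)-2)=\tau_k(\ell(y^k)-2)/\chi(y^k).$$
In each such turn the negative terms have total size at most $13(3R+2)$. The positive terms sum to at least $1/(12\chi_0)=13(3R+2)$. So the partial sums are bounded below. As $\sum\lambda_k^{-1}=\infty$, we get $\liminf\ell(\hat x^k/\varepsilon)\ge2$. Since $\ell\le1$ on $Z$, this proves **c**. ■

**Remark 5.1** The set $K$ can always be chosen with nonempty interior. If all sublevel sets of $D_h(\bar x,\cdot)$ are compact, it can be any compact subset of $C\setminus\mathcal N$. This is so for the kernels $\sum x_i\log x_i$ and $-\sum\log x_i$ on the positive orthant. In that case, for any given density of starting points, the problem can be chosen so that the method fails with probability at least $1-\delta$.

**Remark 5.2** Steps 4 and 5 are unchanged if $F(x^k)$ is replaced in (3.7) by $F(\tilde x^k)$, where $\|\tilde x^k-x^{k-1}\|=O(\sigma)$, and $\chi$ is evaluated at $\tilde x^k/\varepsilon$ in $\tau_k$. So part **b** also holds for mirror descent and mirror-prox.

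## 6 Classification of the Proximal Distances

**Theorem 6.1** *Let $n\ge2$, and let $d$ be a regular proximal distance with an induced distance $H$ with $\gamma>0$. The following are equivalent.*

**a.** *For every $f$ satisfying H1–H3, all cluster points of every bounded proximal sequence satisfying (4.9) solve (1.1).*

**b.** *For every bounded $C^\infty$ quasimonotone map whose variational inequality on $\bar C$ is solvable, every bounded exact proximal sequence with $\lambda_k\equiv1$ has at least one cluster point that is a solution.*

**c.** *$H=D_h$ on $C\times C$ for a quadric kernel $h$.*

**d.** *There is $w:C\to(0,\infty)$ with $w(y)H(x,y)=w(x)H(y,x)$ for all $x,y\in C$.*

**Proof.** By Lemma 2.1, $d$ has a kernel $h$ and $H=D_h$. Clearly **a** implies **b**. Theorem 5.1 shows that **b** implies **c**. Theorem 4.1 shows that **c** implies **a**, and Lemma 2.3 shows that **c** implies **d**.

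Assume **d**. Then $w(x)=w(y)D_h(x,y)/D_h(y,x)$ for $x\ne y$, so $w$ is differentiable. Put $x=y+sv$ and compare the terms of order $s^3$ in **d**. This gives
$$w(y)\nabla^3h(y)[v,v,v]=-3\langle\nabla w(y),v\rangle\langle G(y)v,v\rangle.$$
So no third harmonic occurs in (2.3), and $h$ is quadric by Lemma 2.2. ■

We finish with the three families of distances considered in [13].

**Corollary 6.1** *Let $C$ be the positive orthant of $\mathbb R^n$, $n\ge2$.*

**i.** *Property **a** holds for the logarithmic-quadratic distance of [5],*
$$d(x,y)=\sum_i\Big(\frac\nu2(x_i-y_i)^2+\mu\Big(y_i^2\log\frac{y_i}{x_i}+x_iy_i-y_i^2\Big)\Big),\qquad\nu>\mu>0.$$

**ii.** *Property **b** fails for every regular distance with a separable kernel that is not a quadratic polynomial. This includes the Kullback–Leibler and Itakura–Saito distances, and every $\varphi$-divergence $\sum y_i\varphi(x_i/y_i)$ with $\varphi\in C^2$ and $\varphi''(1)>0$.*

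**Proof.** **i.** Here $G=(\nu+\mu)I$. Take $H(x,y)=\frac{\nu+\mu}2\|x-y\|^2$ and $\gamma=\frac{\nu-\mu}{\nu+\mu}$. The right side of (2.2) minus the left side is $\mu\sum_i(b_i-a_i)^2c_i/b_i\ge0$. So Theorem 4.1 applies.

**ii.** Suppose that a separable kernel is quadric. Differentiating $Q(x,h(x))=0$ three times gives (2.4), with the positive function $w$ of Lemma 2.3. The choice $j=k\ne i$ gives $w_i=0$. Hence $\nabla^3h=0$, and $h$ is a quadratic polynomial. So Theorem 5.1 applies to all other separable kernels. A $\varphi$-divergence has the kernel $\varphi''(1)\sum x_i\log x_i$. ■

**Corollary 6.2** *Let $C\subset\mathbb R^n$ be bounded, $n\ge2$. Let $h\in C^4(C)$ have positive definite Hessian, with $\|\nabla h\|\to\infty$ at the boundary. Then $d=D_h$ has property **a** if and only if $C$ is an ellipsoid and, in affine coordinates making it the unit ball, $h$ is a positive multiple of $-\sqrt{1-\|x\|^2}$ plus an affine function.*

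**Proof.** Such an $h$ is quadric and continuous on $\bar C$, so Theorem 4.1 applies with $\gamma=1$.

Conversely, if **a** holds, then $h$ is quadric by Theorem 5.1. Write $Q=\frac\mu2s^2+\ell(x)s-P(x)$, with $w=\mu h+\ell>0$.

If $\mu=0$, then $h=P/\ell$, and the boundary condition forces $\ell=0$ on the whole boundary. As $C$ is bounded, $\ell\equiv0$, contradicting $w>0$.

So $\mu\ne0$ and $h=(\sqrt W-\ell)/\mu$, where $W=\ell^2+2\mu P=w^2$ is a polynomial of degree at most two. It is positive on $C$, and the boundary condition forces it to vanish on the boundary. Thus $C$ is a bounded component of $\{W>0\}$, so it is an ellipsoid. In the stated coordinates $W$ is a positive multiple of $1-\|x\|^2$. Convexity of $h$ gives $\mu<0$. ■
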